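\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\lab}{\mathrm{lab}}

\title{Language Generation in the Limit\\ from a Single Private Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

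\begin{document}
\maketitle

\begin{abstract}
Mehrotra, Velegkas, Yu, and Zhou showed that every countable collection of languages can be generated in the limit under pure differential privacy. Their algorithm is given the collection before it reads the data. We ask what happens when the order is reversed: a \emph{sanitizer} publishes one private transcript of the stream, and analysts later try to generate from it, each with a collection of their own.

Our first result is a converse to their theorem. Consider a Borel family of languages that is closed under complement. One sanitizer can serve all of its pairs $\{A,A^c\}$ if and only if the family is countable. This holds for pure privacy and for R\'enyi privacy of every order.

We then determine how much regularity in the data removes this obstacle. Suppose the $t$-th example is among the first $f(t)$ strings of the target. A pure private sanitizer that serves \emph{all} countable collections exists if and only if $\sum_t t/f(t)=\infty$, and one noisy histogram works for all such $f$. We give exact tests for local, R\'enyi, and approximate privacy as well. The critical growth of $f$ is linear for local privacy, quadratic for R\'enyi orders $\alpha\ge2$, of degree $\alpha/(\alpha-1)$ for $1<\alpha<2$, and exponential for $\alpha=1$.
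\end{abstract}

\section{Introduction}

A text corpus usually outlives the first model trained on it. If the corpus is sensitive, each new private training run spends more of its privacy budget. The owner would prefer to pay once, by publishing a differentially private (DP) summary \cite{DMNS06} from which anyone can later train any model. Such a summary has to be useful for model classes that its owner did not foresee.

We study this problem for \emph{language generation in the limit}, the model of Kleinberg and Mullainathan \cite{KM24}, which builds on that of Gold \cite{Gol67}. An adversary picks a target $K$ from a countable collection $\cL$ of infinite languages and lists its strings one at a time. From some round on, the learner must output strings of $K$ that have not yet been listed. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ26} proved that this is possible for every countable $\cL$ even if the whole infinite sequence of outputs must be $\eps$-DP.

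Their algorithm reads the data through noisy counts of the examples that fall outside each language of $\cL$. The private statistics are therefore tailored to the collection. Without privacy, nothing needs to be tailored, since one can publish the stream and choose $\cL$ afterwards. With privacy, one cannot simply publish the counts for every language, because there are uncountably many languages and only one budget. This leads to our question.

\begin{mdframed}
\textbf{Q:} \emph{When does a single private release of the stream support generation in the limit from collections that are chosen afterwards?}
\end{mdframed}

We call the private algorithm a \emph{sanitizer}. It \emph{serves} $\cL$ if some \emph{analyst}, who knows $\cL$ but sees only the sanitizer's transcript, generates from $\cL$ in the limit with probability $1$. Section~\ref{sec:model} has the formal definitions.

\subsection{Our Contributions}

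Suppose first that the sanitizer knows only a family $\cF$ from which the analysts will take their languages. If $\cF$ is countable, it can publish counts for all of $\cF$, as in \cite{MVYZ26}. Our first result shows that, for Borel families closed under complement, no other method goes further. We state it for R\'enyi privacy (RDP) of order $\alpha\in[1,\infty]$. The case $\alpha=\infty$ is pure DP, and the weakest case $\alpha=1$ bounds only the KL divergence.

\begin{theorem}[Countability Barrier]\label{thm:countable}
Let $\cF$ be a Borel (or analytic) family of languages that is closed under complement. For every $\alpha\in[1,\infty]$ and $\eps>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cF$ is countable.
\item[(ii)] Some $(\alpha,\eps)$-RDP sanitizer serves every countable $\cL\subseteq\cF$.
\item[(iii)] Some $(\alpha,\eps)$-RDP sanitizer serves $\{A,A^c\}$ for every $A\in\cF$.
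\end{enumerate}
\end{theorem}

Each collection in (iii) consists of two disjoint languages, so one raw example would reveal the target. The barrier does not require $\cF$ to be complex. For instance, identify the strings with the rationals. The thresholds $\{q:q<r\}$, $r\in\mathbb R$, have VC dimension $1$, yet no private sanitizer serves each of them together with its complement. Some closure assumption is necessary, since the uncountably many supersets of a fixed language can be generated without data.

\paragraph{Bounded enumerations.}
The adversary in Theorem~\ref{thm:countable} presents strings that come extremely late in the canonical order. We next measure how much of this freedom it needs. Let $f\colon\N\to\N$ be nondecreasing with $f(t)\ge t$. An enumeration of $K$ is \emph{$f$-bounded} if its $t$-th string is among the first $f(t)$ strings of $K$. Linear $f$ corresponds to the bounded adversary of \cite{MVYZ25}. A sanitizer is \emph{$f$-universal} if it serves every countable collection on $f$-bounded enumerations.

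\begin{theorem}[Threshold for Universal Release]\label{thm:pure}
For every $\eps>0$, an $f$-universal $\eps$-DP sanitizer exists if and only if
\[
\sum_{t\ge1}\frac{t}{f(t)}=\infty .
\]
If the series diverges, then Algorithm~\ref{alg:hist}, which does not depend on $f$, is $f$-universal. If it converges, then for every $\eps$-DP sanitizer and $\eta>0$ there are two languages with finite intersection such that every analyst succeeds with probability at most $\frac12+\eta$ on some $f$-bounded enumeration of one of them.
\end{theorem}

Thus one release serves all countable collections when $f(t)\approx t^2\log t$, and no release serves all pairs when $f(t)\approx t^2\log^2t$.

\paragraph{Other notions of privacy.}
The authors of \cite{MVYZ26} suggest studying concentrated and R\'enyi privacy \cite{BS16,Mir17}. For a known countable collection these relaxations cannot change whether generation is possible, since pure DP already suffices. For a single release the choice of notion matters, and we determine its effect exactly.

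\begin{theorem}[Thresholds for Other Notions of Privacy]\label{thm:table}
For every $\eps>0$ and each row below, an $f$-universal sanitizer with the stated guarantee exists if and only if the stated series diverges. If it converges, the two-language lower bound of Theorem~\ref{thm:pure} holds.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Guarantee & Series & Example of a feasible $f$\\
\midrule
non-interactive local $\eps$-DP & $\sum_t 1/f(t)$ & $t\log t$\\
$(\alpha,\eps)$-RDP with $2\le\alpha\le\infty$; $\eps$-zCDP & $\sum_t t/f(t)$ & $t^2\log t$\\
$(\alpha,\eps)$-RDP with $1<\alpha<2$ & $\sum_t (t/f(t))^{\alpha-1}$ & $t^{\alpha/(\alpha-1)}$\\
$(1,\eps)$-RDP & $\sum_t 1/\log(1+f(t)/t)$ & $2^t$\\
$(\eps,\delta_t)$-DP for the $t$-th string & $\sum_t (t/f(t)+\delta_t)$ & any, if $\sum_t\delta_t=\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

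In particular, concentrated privacy and summable $\delta_t$ give no advantage over pure DP, while every decrease of the R\'enyi order below $2$ does.

Finally, the histogram of Theorem~\ref{thm:pure} also recovers both identification results of \cite{MVYZ26} without knowing the collection.

\begin{proposition}[Identification from the Same Release]\label{prop:id}
From the transcript of Algorithm~\ref{alg:hist}, an analyst can do the following in the limit, with probability $1$.
\begin{enumerate}
\item[(a)] On $f$-bounded enumerations with $\sum_t t/f(t)=\infty$, identify any countable collection with finite pairwise intersections.
\item[(b)] On i.i.d.\ examples whose support is the target, generate from any countable collection, and identify any that satisfies Angluin's condition.
\end{enumerate}
\end{proposition}

\subsection{Related Works}

\paragraph{Private language generation.}
The closest work is \cite{MVYZ26}. Li, Han, Jiang, and Gao \cite{LHJG26} study private error rates in an agnostic statistical model. Wang and Ye \cite{WY26} characterize uniform generation under approximate DP. In all three works the private algorithm is given the collection, and to our knowledge a release that precedes the collection has not been studied. Our analyst borrows incremental intersections from \cite{CP25,MVYZ25}, summable error thresholds from \cite{MVYZ25,MVYZ26}, and the random choice of an unseen string from \cite{MVYZ26}. The implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:countable} is essentially the theorem of \cite{MVYZ26}. The use of subsampling in the last row of Theorem~\ref{thm:table} reflects the known tolerance of generation to omissions \cite{BPZ26}.

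\paragraph{Non-interactive release.}
Release for a known class of queries is well studied, see e.g.\ \cite{BLR08}. For queries that are not known in advance, Dwork, McSherry, Nissim, and Smith \cite{DMNS06} showed that a non-interactive mechanism cannot answer most row-wise parity queries unless the number of rows is exponential in the row length. Our hard instance for Theorem~\ref{thm:pure} uses their idea of halving the domain independently for each row. The noisy histogram is also from \cite{DMNS06}, and its square-root error on a fixed query is folklore. Our local sanitizer is a variant of RAPPOR \cite{EPK14}, and Lemma~\ref{lem:subset} is a $\chi^2$ calculation of the kind used in \cite{ACT20}.

\paragraph{Ramsey theory and privacy.}
Ramsey arguments give finite-sample lower bounds for private learning \cite{ALMM19}. Fioravanti, Hanneke, Moran, Schefler, and Tsubari \cite{FHMST24} developed versions for chains in trees. Lemma~\ref{lem:ramsey} is a known statement of this kind (see also \cite{Mil79}), and we include a proof for completeness. Finite-sample bounds do not give Theorem~\ref{thm:countable}, because the analyst may converge arbitrarily late, at a time that depends on both the target and the enumeration.

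\section{Technical Overview}

\subsection{Countability Barrier (Theorem~\ref{thm:countable})}

An uncountable Borel family contains a binary tree of strings in which every infinite branch is realized by a language. Privacy makes the set of laws of the first $t$ messages totally bounded. We can therefore color chains of the tree by the approximate law they induce, and pass to nested homogeneous subtrees. These subtrees determine a branch, and hence a language $A$. They also determine, for each prefix $\sigma$, a limit law $Q_\sigma$ on transcripts.

We show that $Q_\sigma$ can be imitated from both sides of the partition. One side, say $A^c$, imitates it for any \emph{finite} time, by homogeneity. The other side imitates it \emph{forever}, and this is the main step. A fixed stream need not do so, since the sanitizer may leak a little about each of its strings much later. However, privacy makes the relevant likelihood ratios uniformly integrable, and they converge weakly. Mazur's lemma then gives a \emph{random} stream in $A$ whose whole transcript is close to $Q_\sigma$. So the analyst must settle on $A$ under $Q_\sigma$, and an enumeration of $A^c$ can fool it after every prefix.

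\subsection{Thresholds for Universal Release (Theorems~\ref{thm:pure} and~\ref{thm:table})}

\paragraph{Upper bound.}
The sanitizer publishes a noisy histogram of each epoch $[2^j,2^{j+1})$. To test a language, the analyst sums the entries of its first $f(2^{j+1})$ strings. The signal is $2^j$ and the variance is about $f(2^{j+1})$. Near the threshold the noise dominates in every epoch. A weighted average over epochs still converges if the squared signal-to-noise ratios have infinite sum, which is the condition $\sum_t t/f(t)=\infty$. For $\alpha<2$ it is better to publish a few real strings among random decoys.

\paragraph{Lower bound.}
We give round $t$ its own block of about $f(t)/t$ strings and put a random half of the block in the language. What the transcript reveals about this half is bounded by a collision probability, namely the chance that a sample from the posterior of $x_t$ equals $x_t$. Each notion of privacy bounds this probability by the corresponding term of the series. If the series converges, the entire transcript carries almost no information about the language. Mazur's lemma is used again to turn the hard streams into full enumerations.

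\section{Model and Preliminaries}\label{sec:model}

\paragraph{Notation.}
We identify the strings, in canonical order, with $\N=\{1,2,\dots\}$. A language is an infinite subset of $\N$, and $L[m]$ is the set of the $m$ smallest elements of $L$. Families of languages are subsets of the product space $\{0,1\}^\N$. A stream is any $x\in\N^\N$. An \emph{enumeration} of $K$ is a stream that lists each element of $K$ exactly once, as in the utility analyses of \cite{MVYZ26}. It is $f$-bounded if $x_t\in K[f(t)]$ for all $t$. Logarithms are natural. Appendix~\ref{app:prelim} lists the standard facts we use.

\subsection{Sanitizers and Analysts}

\begin{definition}[Sanitizer]
A sanitizer is a randomized online algorithm that emits a finite bit string $y_t$ after reading $x_t$. We write $P_x$ for the law of the transcript $(y_1,y_2,\dots)$ on the stream $x$. The law of $y_{1:t}$ depends only on $x_{1:t}$ and is written $P_{x_{1:t}}$. For a random stream $X$, we write $P_X$ for the mixture of the laws $P_x$.
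\end{definition}

\begin{definition}[Serving a Collection]
An analyst is a randomized online algorithm that outputs a string $o_t$ after reading $y_{1:t}$. It succeeds on an enumeration $x$ of $K$ if $o_t\in K\setminus\{x_1,\dots,x_t\}$ for all large $t$. A sanitizer serves $\cL$ if some analyst succeeds with probability $1$ on every enumeration of every $K\in\cL$.
\end{definition}

The analyst may depend on $\cL$, on the sanitizer, and on $f$ when enumerations are $f$-bounded. We impose no computational restrictions on either party. A sanitizer can publish a countable table of integers by emitting finitely many entries per round, provided each entry depends on finitely many examples.

\subsection{Differential Privacy and Continual Release}

Two streams are \emph{neighbors} if they differ in one round. As in the continual release model \cite{DNPR10,CSS11}, privacy concerns the whole transcript and is required on all streams.

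\begin{definition}[Notions of Privacy]
A sanitizer is
\begin{itemize}
\item $(\alpha,\eps)$-RDP if $D_\alpha(P_x\|P_{x'})\le\eps$ for all neighbors, where $D_\alpha$ is the R\'enyi divergence and $D_1=\KL$; it is $\eps$-DP if this holds for $\alpha=\infty$;
\item $\eps$-zCDP if it is $(\alpha,\alpha\eps)$-RDP for all $\alpha\in(1,\infty)$;
\item $(\eps,\delta_t)$-DP, for a sequence $\delta_t\in[0,1]$, if $P_x(E)\le e^\eps P_{x'}(E)+\delta_t$ for all events $E$ and all neighbors that differ in round $t$;
\item locally $\eps$-DP if $y_t$ is a function of independent reports $Y_1,\dots,Y_t$, where $Y_s\sim W_s(\cdot\mid x_s)$ and $W_s(E\mid u)\le e^\eps W_s(E\mid v)$ for all $u,v,E$. A report may be an infinite sequence of integers.
\end{itemize}
\end{definition}

\section{Proofs of Theorems~\ref{thm:countable} and~\ref{thm:pure}}

We first give the upper bounds, then a tool shared by the lower bounds, and then the two lower bounds. The remaining proofs are in Appendix~\ref{app:proofs}.

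The following notation is used throughout. Epoch $j\ge0$ is the set of rounds $I_j=[2^j,2^{j+1})$, and $c_j(u)$ is the number of $t\in I_j$ with $x_t=u$. Put $r_j=f(2^j)/2^j$ and
\[
\psi_1(r)=\frac1{\log(1+r)},\qquad
\psi_\alpha(r)=r^{1-\alpha}\quad(1<\alpha<2),\qquad
\psi_\alpha(r)=\frac1r\quad(\alpha\ge2).
\]
Each $\psi_\alpha$ is decreasing and satisfies $\psi_\alpha(r/c)\le c\,\psi_\alpha(r)$ for $c\ge1$. For $t\in I_j$ we have $r_j/2\le f(t)/t\le2r_{j+1}$. Hence
\begin{equation}\label{eq:condense}
\sum_t\psi_\alpha\Big(\frac{f(t)}t\Big)<\infty\iff\sum_j2^j\psi_\alpha(r_j)<\infty,
\qquad
\sum_t\frac1{f(t)}<\infty\iff\sum_j\frac1{r_j}<\infty .
\end{equation}

\subsection{Upper Bounds}\label{sec:upper}

Let $\cL=\{L_1,L_2,\dots\}$. In each upper bound, the analyst computes scores $s_J(L_i)$ for $J\ge1$, each of which becomes available after finitely many rounds. We call the scores \emph{valid} if, with probability $1$,
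\begin{enumerate}
\item[(S1)] $s_J(K)\to1$ for the target $K$, and
\item[(S2)] $\liminf_J\sum_{i\in F}(1-s_J(L_i))\ge1$ for every finite $F$ such that $\bigcap_{i\in F}L_i$ is finite.
\end{enumerate}

\begin{mdframed}
\begin{algo}[Histogram Sanitizer]\label{alg:hist}
For all $j\ge0$ and $u\in\N$, let $Z_{j,u}=c_j(u)+\xi_{j,u}$, where the $\xi_{j,u}\sim\DLap(\eps/2)$ are independent and drawn once. In round $t$, publish the entries $Z_{j,u}$ with $2^{j+1}\le t$ and $u\le t$.
\end{algo}
\begin{algo}[Analyst]\label{alg:analyst}
In round $t$, take the largest $J\le t$ such that $s_J(L_i)$ is available for all $i\le J$; if there is none, output any string. Let $F_t=\{i\le J:s_J(L_i)\ge1-2^{-i-1}\}$. Take the longest initial segment of $F_t$ whose languages have an infinite intersection $U_t$ (the empty segment gives $\N$). Output a uniform element of $U_t[t^3]$.
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:analyst}
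Given valid scores, Algorithm~\ref{alg:analyst} succeeds with probability $1$. If $\cL$ has finite pairwise intersections, then $\min F_t$ converges to the index of $K$ with probability $1$.
\end{lemma}

\begin{proof}
Let $K=L_{i^\star}$, and note that $J\to\infty$. By (S1), eventually $i^\star\in F_t$. Since $\sum_i2^{-i-1}=\frac12$, (S2) shows that each $F\subseteq\{1,\dots,i^\star\}$ with finite intersection is eventually not contained in $F_t$. There are finitely many such $F$. So eventually the languages indexed by $F_t\cap\{1,\dots,i^\star\}$ have infinite intersection. This proves the second claim and gives $U_t\subseteq K$. The output repeats an example with probability at most $t/t^3$, and the Borel--Cantelli lemma gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}, (i)$\Rightarrow$(ii)]
Write $\cF=\{A_1,A_2,\dots\}$. After epoch $J\ge1$, publish $|\{t\in I_J:x_t\in A_i\}|$ plus independent $\DLap(\eps/J)$ noise for each $i\le J$. One example affects only the $J$ counts of its own epoch, each by at most $1$, so this is $\eps$-DP. Let $s_J(A_i)$ be the published number divided by $2^J$, or $0$ if $J<i$. The noise in this score has variance at most $2J^2/(\eps^24^J)$, so it tends to $0$ almost surely. Now (S1) is clear. The examples are distinct, so in all late epochs each of them lies outside a given finite intersection, and hence outside one of its languages. This gives (S2) for every $\cL\subseteq\cF$.
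\end{proof}

\begin{lemma}\label{lem:table}
Suppose the transcript reveals variables $Z_{j,u}$ that, on each fixed stream, are independent with mean $c_j(u)$ and variance at most $a_j+b_jc_j(u)$, where $a_j>0$ and $b_j\ge0$. Let
\[
N_j=f(2^{j+1}),\qquad \theta_j=\min\Big\{1,\ \frac{4^j}{a_jN_j+b_j2^j}\Big\}.
\]
If $\sum_j\theta_j=\infty$, then every countable collection has valid scores on $f$-bounded enumerations.
\end{lemma}

\begin{proof}
Let $\hat p_j(L)=2^{-j}\sum_{u\in L[N_j]}Z_{j,u}$. Its mean $p_j(L)$ is the fraction of examples of epoch $j$ that lie in $L[N_j]$, and its variance is at most $1/\theta_j$. Define
\[
\Theta_J=\sum_{j\le J}\theta_j,\qquad s_J(L)=\frac1{\Theta_J}\sum_{j\le J}\theta_j\hat p_j(L).
\]
For $j\ge1$ we have $\mathrm{Var}(\theta_j\hat p_j(L))/\Theta_j^2\le\theta_j/\Theta_j^2\le1/\Theta_{j-1}-1/\Theta_j$, which is summable. By Kolmogorov's strong law, almost surely $s_J(L)-\Theta_J^{-1}\sum_{j\le J}\theta_jp_j(L)\to0$ for all $L\in\cL$. Boundedness gives $p_j(K)=1$, which yields (S1). If $\bigcap_{i\in F}L_i$ is finite, then as above $\sum_{i\in F}(1-p_j(L_i))\ge1$ for all large $j$. Since $\Theta_J\to\infty$, this yields (S2).
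\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}, divergent case]
Changing one example changes at most two counts, each by $1$, so Algorithm~\ref{alg:hist} is $\eps$-DP. Lemma~\ref{lem:table} applies with $a_j=8/\eps^2$ and $b_j=0$. Then $\theta_j=\min\{1,\eps^22^j/(16r_{j+1})\}$, and $\sum_j\theta_j=\infty$ by \eqref{eq:condense}. Lemma~\ref{lem:analyst} finishes the proof.
\end{proof}

\subsection{Hiding Changes from the Whole Transcript}

\begin{lemma}[Averaging]\label{lem:average}
Let $P,P^1,P^2,\dots$ be laws on transcripts such that $P^k(E)\to P(E)$ for every event $E$ that depends on finitely many messages. Suppose that either
\begin{enumerate}
\item[(a)] $\KL(P^k\|P)\le\eps$ for all $k$, or
\item[(b)] $P^k(E)\le e^\eps P(E)+\gamma_k$ for all $k$ and all events $E$, where $\gamma_k\to0$.
\end{enumerate}
Then for all $k_0$ and $\eta>0$, some finite convex combination of the $P^k$ with $k>k_0$ is within $\eta$ of $P$ in total variation.
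\end{lemma}

\begin{proof}
In case (a), let $g_k=dP^k/dP$. These densities are uniformly integrable because $\int g_k\log g_k\,dP\le\eps$. In case (b), let $g_k$ be the minimum of $e^\eps$ and the density of the absolutely continuous part of $P^k$. Then $P^k-g_kP$ is the positive part of $P^k-e^\eps P$, so its mass is at most $\gamma_k$.

In both cases, $(g_k)$ is uniformly integrable and $\int_Eg_k\,dP\to P(E)$ for events that depend on finitely many messages. Every event can be approximated in $P$-measure by such events, so uniform integrability extends the convergence to all events. Thus $g_k\to1$ weakly in $L^1(P)$. By Mazur's lemma, convex combinations of any tail of $(g_k)$ come arbitrarily close to $1$ in norm. In case (b), take a tail on which $\gamma_k\le\eta/2$.
\end{proof}

As a first use, we show that a private sanitizer gains nothing from the promise that every string of the target eventually appears.

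\begin{lemma}[Completion]\label{lem:complete}
Let the sanitizer be $(1,\eps)$-RDP, or $(\eps,\delta_t)$-DP with $\delta_t\to0$. Let $X$ be a random stream of distinct elements of $K$, and let $\eta>0$. There is a random enumeration $X'$ of $K$ with $X'_t\le X_t$ for all $t$ and $\TV(P_X,P_{X'})\le\eta$.
\end{lemma}

\begin{proof}
For a stream $x$ of distinct elements of $K$, let $R_tx$ be the stream in which $x_t$ is replaced by $\min(K\setminus\{x_s:s\ne t\})$. This operation keeps the entries distinct and does not increase any entry.

Set $X^0=X$ and $T_0=0$. Given $X^{k-1}$, the law $P_{R_tX^{k-1}}$ agrees with $P_{X^{k-1}}$ on the first $t-1$ messages. By privacy and convexity, these laws satisfy (a) or (b) of Lemma~\ref{lem:average} as $t\to\infty$. So there are $T_k>T_{k-1}$ and an independent random time $\tau_k\in(T_{k-1},T_k]$ such that $X^k=R_{\tau_k}X^{k-1}$ satisfies $\TV(P_{X^k},P_{X^{k-1}})\le\eta2^{-k}$. Let $X'$ be the coordinatewise limit. It agrees with $X^k$ up to round $T_k$. Hence $P_{X'}$ is within $\eta$ of $P_X$ on every finite horizon, and therefore on the whole transcript.

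Suppose that a realization of $X'$ misses some element of $K$, and let $u$ be the least one. Choose $k$ such that all smaller elements of $K$ occur in $X'$ by round $T_k$. Then $u$ occurs in $X^{k+1}$: either it occurs in $X^k$ outside round $\tau_{k+1}$, or $R_{\tau_{k+1}}$ puts it in that round. No later operation removes it, since $u$ is the least element of $K$ that does not occur in another round. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:partial}
Let the sanitizer be $(1,\eps)$-RDP, and let an analyst succeed with probability $1$ on every enumeration of $K$. Suppose $x$ differs in finitely many rounds from a stream of distinct elements of $K$. Then on $x$, with probability $1$, $o_t\in K$ for all large $t$.
\end{corollary}

\begin{proof}
For a stream of distinct elements of $K$, Lemma~\ref{lem:complete} shows that the probability is at least $1-\eta$ for every $\eta>0$. Neighboring streams have transcript laws with the same null sets, since the KL divergence is finite in both directions.
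\end{proof}

\subsection{Proof of Theorem~\ref{thm:countable} (Countability Barrier)}

We have proved (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. For (iii)$\Rightarrow$(i) we need a Ramsey lemma.

Let $\bT=\{0,1\}^*$, with the prefix order $\preceq$. For $d\in\{0,1\}$, a \emph{$d$-chain} is a tuple $(v_1,\dots,v_n)$ of nodes with $v_id\preceq v_{i+1}$ for all $i<n$. A \emph{copy} is the image of a map $e\colon\bT\to\bT$ such that $e(s)d\preceq e(sd)$ for all $s$ and both $d$. Its root is $e(\emptyset)$. Such maps are injective and closed under composition, and a tuple is a $d$-chain if and only if its image is. In a copy with root $v$, the nodes that extend $vd$ form a copy, which we call its \emph{$d$-half}.

\begin{lemma}\label{lem:ramsey}
Fix $d$ and $n$. For every finite coloring of the $d$-chains of length $n$ in a copy $\bS$, there is a copy $\bS'\subseteq\bS$ in which all of them have the same color.
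\end{lemma}

\begin{proof}
We may assume $\bS=\bT$. Let $n=1$. There are a node $v$ and a color such that every extension of $v$ has a further extension of that color; otherwise successive extensions would eliminate all the colors. Choosing nodes of that color from the root down gives the copy.

For chains of length $n+1$, define copies $\bS_s$ recursively, with $\bS_\emptyset=\bT$. Let $e(s)$ be the root of $\bS_s$, and let $\bS_{s(1-d)}$ be the $(1-d)$-half of $\bS_s$. Color each $d$-chain of length $n$ in the $d$-half by the color it receives when $e(s)$ is prepended, and let $\bS_{sd}$ be a homogeneous copy given by induction. In the image of $e$, the color of a chain depends only on its first node. Now apply the case $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}, (iii)$\Rightarrow$(i)]
Let $\cF$ be uncountable, and fix an $(\alpha,\eps)$-RDP sanitizer. It is also $(1,\eps)$-RDP. We find $A\in\cF$ such that it does not serve $\{A,A^c\}$.

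\paragraph{Step 1: A tree of strings.}
By the perfect set theorem, $\cF$ contains a nonempty compact set $\cP_\emptyset$ without isolated points. Given $\cP_v$, let $\lab(v)$ be the least string on which its members disagree. Let $\cP_{v1}$ consist of the members that contain $\lab(v)$, and let $\cP_{v0}$ consist of the others. Both sets are again nonempty, compact, and without isolated points. Labels strictly increase along branches, so $\lab(v)>|v|$.

\paragraph{Step 2: Finite colorings.}
For neighbors $x,x'$ and an event $E$ with $P_{x'}(E)<1$, data processing for KL gives
\[
P_x(E)\le\frac{\eps+\log2}{\log(1/P_{x'}(E))}.
\]
Every input of length $t$ is at most $t$ changes away from one fixed input. So for each $\gamma>0$, some finite set of values of $y_{1:t}$ has probability at least $1-\gamma$ under all inputs. It follows that $\{P_z:z\in\N^t\}$ is totally bounded in total variation.

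For each finite sequence $\sigma$ of strings, all $n,k\ge1$, and each $d$, partition $\{P_{\sigma z}:z\in\N^n\}$ into finitely many parts of diameter at most $1/k$. Color each $d$-chain $(v_1,\dots,v_n)$ by the part containing $P_{\sigma\,\lab(v_1)\cdots\lab(v_n)}$. List these countably many colorings as $\chi_1,\chi_2,\dots$.

\paragraph{Step 3: The hard language.}
Use Lemma~\ref{lem:ramsey} to choose copies $\bS_1\supseteq\bS_2\supseteq\cdots$ such that $\bS_\ell$ is homogeneous for $\chi_\ell$ and $\bS_{\ell+1}$ lies in the $(\ell\bmod2)$-half of $\bS_\ell$. Let $w_\ell$ be the root of $\bS_\ell$. All labels in $\bS_\ell$ are at least $\ell$. By compactness there is $A\in\bigcap_\ell\cP_{w_\ell}$. With $A^1=A$ and $A^0=A^c$, we have $\lab(w_\ell)\in A^{\ell\bmod2}$.

By the case $n=1$ of Lemma~\ref{lem:ramsey}, each $\bS_\ell$ contains a copy whose labels all lie in $A^0$ or all lie in $A^1$. One side occurs for infinitely many $\ell$, and the copies $\bS_\ell$ are nested. So we can fix $d$ such that
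\begin{equation}\label{eq:side}
\text{every $\bS_\ell$ contains a copy whose labels all lie in $A^{1-d}$.}
\end{equation}
Let $a_1<a_2<\cdots$ be the labels of the roots $w_\ell$ with $\ell\equiv d\pmod2$. They lie in $A^d$. Any finitely many of these roots, taken in order, form a $d$-chain in the copy rooted at the first of them.

\paragraph{Step 4: Limit laws.}
Fix $\sigma$ and $n$. Consider the set of laws $P_{\sigma\,\lab(v_1)\cdots\lab(v_n)}$, where $(v_1,\dots,v_n)$ ranges over the $d$-chains in $\bS_\ell$. These sets are nonempty and nested, and their diameters tend to $0$ as $\ell\to\infty$. So they converge in total variation to a single law on $|\sigma|+n$ messages. A prefix of a chain is a chain, so the limits for different $n$ are consistent. They define a law $Q_\sigma$ on infinite transcripts, with the following properties.
\begin{enumerate}
\item[(Q1)] The first $|\sigma|$ messages under $Q_\sigma$ have law $P_\sigma$.
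\item[(Q2)] $Q_{\sigma a_k}\to Q_\sigma$ on every finite horizon as $k\to\infty$.
\item[(Q3)] $\KL(Q_{\sigma a_k}\|Q_\sigma)\le\eps$ for all $k$.
\end{enumerate}
Property (Q1) holds for every approximating law. For the other two, note that on the first $|\sigma|+1+n$ messages,
\[
Q_{\sigma a_k}=\lim_{m\to\infty}P_{\sigma\,a_k\,a_{m+1}\cdots a_{m+n}}
\qquad\text{and}\qquad
Q_{\sigma}=\lim_{m\to\infty}P_{\sigma\,a_m\,a_{m+1}\cdots a_{m+n}} .
\]
The laws in the first limit come from $d$-chains of length $n+1$ in $\bS_k$. So they are uniformly close to $Q_\sigma$ when $k$ is large, which is (Q2). The inputs in the two limits are neighbors. Lower semicontinuity of KL gives (Q3) on every finite horizon, and hence on the whole transcript.

\paragraph{Step 5: Under $Q_\sigma$, the analyst settles on $A^d$.}
Suppose that an analyst succeeds with probability $1$ on all enumerations of $A$ and of $A^c$. Fix $\sigma$ and $\eta>0$. We draw strings $X_i=a_{k_i}$ one at a time, with $|\sigma|<k_1<k_2<\cdots$. Given $X_{1:i-1}$, apply Lemma~\ref{lem:average} using (Q2) and (Q3) for the prefix $\sigma X_{1:i-1}$. It gives a finitely supported law for $k_i$ such that
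\[
\TV\big(\E[Q_{\sigma X_{1:i}}\mid X_{1:i-1}],\ Q_{\sigma X_{1:i-1}}\big)\le\eta2^{-i}.
\]
By convexity and the triangle inequality, $\TV(\E Q_{\sigma X_{1:i}},Q_\sigma)\le\eta$ for all $i$. By (Q1), the law $\E Q_{\sigma X_{1:i}}$ agrees with $P_{\sigma X}$ on the first $|\sigma|+i$ messages. Hence $\TV(P_{\sigma X},Q_\sigma)\le\eta$.

Replacing $\sigma$ by $a_1,\dots,a_{|\sigma|}$ turns $\sigma X$ into a stream of distinct elements of $A^d$. By Corollary~\ref{cor:partial}, on $\sigma X$ the outputs eventually lie in $A^d$ with probability $1$. Since $\eta$ is arbitrary, the same holds when the analyst reads a transcript drawn from $Q_\sigma$.

\paragraph{Step 6: A bad enumeration of $A^{1-d}$.}
We diagonalize in the style of \cite{Gol67}. Let $\sigma$ be a finite sequence of distinct elements of $A^{1-d}$, initially empty. By Step~5, there is $n\ge1$ such that under $Q_\sigma$ the output in round $|\sigma|+n$ lies in $A^d$ with probability at least $0.9$. Choose $\ell$ larger than every string in $\sigma$, and so large that every $d$-chain of length $n$ in $\bS_\ell$ induces a law within $0.1$ of $Q_\sigma$ on this horizon. By \eqref{eq:side}, one such chain has all its labels in $A^{1-d}$. Append these labels to $\sigma$. The output in the last of the new rounds lies in $A^d$ with probability at least $0.8$. Then append the least unused element of $A^{1-d}$, and repeat.

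The result is an enumeration of $A^{1-d}$ with infinitely many rounds in each of which the analyst errs with probability at least $0.8$. Since $\Pr[\limsup_tE_t]\ge\limsup_t\Pr[E_t]$ for any events $E_t$, it errs infinitely often with probability at least $0.8$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pure} (Lower Bound for Bounded Enumerations)}\label{sec:lower}

We prove the lower bound for all R\'enyi orders and for $(\eps,\delta_t)$-DP at once. We begin with a single round. Let $W=(W_u)_{u\in B}$ be a family of laws, with $|B|=m$. For nonempty $U\subseteq B$, let $W_U$ be the average of $W_u$ over $u\in U$. Put
\[
g_u=\frac{dW_u}{dW_B}\in[0,m],\qquad \kappa(W)=\frac1{m^2}\sum_{u\in B}\int g_u^2\,dW_B .
\]
For a uniform input $u$, this is the probability that a sample from the posterior equals $u$.

\begin{lemma}\label{lem:subset}
If $U$ is a uniformly random subset of $B$ of size $a$, then $\E\,\KL(W_U\|W_B)\le\frac ma\,\kappa(W)$.
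\end{lemma}

\begin{proof}
The density of $W_U$ is $\frac1a\sum_{u\in U}g_u$. At each point, this is the mean of a sample without replacement. Its expectation is $1$ and its variance is at most $\frac1{am}\sum_ug_u^2$. Integrate, and use $\KL\le\chi^2$.
\end{proof}

\begin{lemma}\label{lem:collision}
If $D_\alpha(W_u\|W_v)\le\eps$ for all $u,v$, then $\kappa(W)\le e^\eps\psi_\alpha(m)$. If $W_u(E)\le e^\eps W_v(E)+\delta$ for all $u,v,E$, then $\kappa(W)\le e^\eps/m+\delta$.
\end{lemma}

\begin{proof}
By Jensen's inequality, each hypothesis remains true with $W_B$ in place of $W_v$. For $1<\alpha\le2$, use $g_u^2\le m^{2-\alpha}g_u^\alpha$ and $\int g_u^\alpha\,dW_B\le e^{(\alpha-1)\eps}\le e^\eps$. Orders $\alpha>2$ reduce to $\alpha=2$. For $\alpha=1$, the function $z/\log(1+z)$ is increasing, so
\[
g_u^2\le\frac m{\log(1+m)}\,g_u\log(1+g_u)\le\frac m{\log(1+m)}\,(g_u\log g_u+1).
\]
The last factor has integral at most $\eps+1\le e^\eps$. For the second claim, $g_u/m$ takes values in $[0,1]$. Therefore
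\[
\kappa(W)=\frac1m\sum_u\int\frac{g_u}m\,dW_u\le\frac1m\sum_u\Big(e^\eps\int\frac{g_u}m\,dW_B+\delta\Big)=\frac{e^\eps}m+\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}, convergent case]
Assume $\sum_j2^j\psi_\alpha(r_j)<\infty$. Let the sanitizer be either $(\alpha,\eps)$-RDP, in which case we put $\delta_t=0$, or $(\eps,\delta_t)$-DP with $\sum_t\delta_t<\infty$, in which case we take $\alpha=2$. Note that $r_j\to\infty$.

\paragraph{Step 1: Regions.}
To smooth out irregular growth of $f$, define
\[
\mu_j=\min_{k\ge j}2^{(k-j)/2}r_k,\qquad m_j=4\lfloor\mu_j/32\rfloor .
\]
Let $J$ be large enough that $\mu_j\ge32$ for all $j\ge J$. For these $j$ we have $\mu_j/16\le m_j\le\mu_j/8$. So $\psi_\alpha(m_j)\le16\sum_{k\ge j}\psi_\alpha(r_k)$ and $1/m_j\le16\sum_{k\ge j}2^{-(k-j)/2}/r_k$. Summing over $j$ gives
\begin{equation}\label{eq:tails}
\sum_{j\ge J}2^j\psi_\alpha(m_j)\le32\sum_{k\ge J}2^k\psi_\alpha(r_k),
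\qquad
\sum_{j\ge J}\frac1{m_j}\le64\sum_{k\ge J}\frac1{r_k}.
\end{equation}
Let $C=\{1,\dots,2^J-1\}$. Cut $\N\setminus C$ into consecutive intervals $\Lambda_J,\Lambda_{J+1},\dots$ with $|\Lambda_j|=2^jm_j$. Since $m_i\le2^{(j-i)/2}r_j/8$ for $J\le i\le j$, and $r_j\ge32$,
\[
\max\Lambda_j\le2^j+\frac{f(2^j)}8\sum_{i\le j}2^{-(j-i)/2}\le f(2^j).
\]
Our streams will have $x_t=t$ for $t<2^J$, and $x_t\in\Lambda_j$ for $t\in I_j$ with $j\ge J$. They therefore satisfy $x_t\le f(t)$ for all $t$.

\paragraph{Step 2: The transcript reveals little about a random language.}
Cut $\Lambda_j$ into blocks $B_t$, $t\in I_j$, of size $m_j$. Independently for each $t\ge2^J$, let $A_t$ be a uniformly random half of $B_t$, and let $X_t$ be uniform in $A_t$. Put $A=\bigcup_tA_t$. Let $P^A$ be the law of the transcript given $A$, and let $Q=\E P^A$.

Fix a horizon $H$, and let $Y=y_{1:H}$. The expected KL divergence of $P^A$ from $Q$ on this horizon is the mutual information $I(A;Y)$. Let $V_t$ denote all pairs $(A_s,X_s)$ with $s\ne t$ and $2^J\le s\le H$. Since $A_t$ is independent of $V_t$, the chain rule gives
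\[
I(A;Y)=\sum_{t=2^J}^HI(A_t;Y\mid A_{<t})\le\sum_{t=2^J}^HI(A_t;Y,V_t)=\sum_{t=2^J}^HI(A_t;Y\mid V_t).
\]
Condition on $V_t$, and let $W_u$ be the law of $Y$ when $X_t=u\in B_t$. These laws come from neighboring inputs. The information between $A_t$ and $Y$ is then $\E\,\KL(W_{A_t}\|W_{B_t})$. By Lemmas~\ref{lem:subset} and~\ref{lem:collision}, it is at most $2e^\eps\psi_\alpha(|B_t|)+2\delta_t$. So for every $H$,
\[
I(A;Y)\le\beta_J:=2e^\eps\sum_{j\ge J}2^j\psi_\alpha(m_j)+2\sum_{t\ge2^J}\delta_t ,
\]
and $\beta_J\to0$ as $J\to\infty$ by \eqref{eq:tails}.

\paragraph{Step 3: Two indistinguishable languages.}
Pinsker's and Jensen's inequalities, with monotone convergence in $H$, give $\E\,\TV(P^A,Q)\le\sqrt{\beta_J/2}$. The set $\bar A=\N\setminus(C\cup A)$ has the same law as $A$. So for large $J$, some value of $A$ satisfies $\TV(P^A,P^{\bar A})\le\eta$. Fix it, and consider the languages $C\cup A$ and $C\cup\bar A$, whose intersection is $C$.

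Apply Lemma~\ref{lem:complete} to both random streams with error $\eta/2$. This gives random enumerations of the two languages whose transcript laws are within $2\eta$. They still satisfy $x_t\le f(t)$, so they are $f$-bounded. Every string of $C$ is eventually listed. Hence success requires the outputs to lie eventually in $A$ in the first case, and eventually in $\bar A$ in the second. These events are disjoint, so the two success probabilities of any analyst sum to at most $1+2\eta$. One of them is at most $\frac12+\eta$, and the same holds for some realization of that random enumeration.
\end{proof}

\section{Conclusion}

Private generation from every countable collection depends on knowing the languages before the data are sanitized. Against arbitrary enumerations, one release serves a complement-closed Borel family only if that family is countable. Against $f$-bounded enumerations, one release serves all countable collections exactly when a series determined by the notion of privacy diverges.

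Several questions remain open. We do not know which families can be served when closure under complement is dropped. Our proof of Theorem~\ref{thm:countable} uses success with probability $1$, and we do not know whether the theorem holds for a constant success probability. Our local lower bound covers only non-interactive reports.

\appendix

\section{Additional Preliminaries}\label{app:prelim}

\paragraph{Divergences \cite{EH14}.}
For $1<\alpha<\infty$, $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$, and it is infinite unless $P\ll Q$. For $\alpha\in[1,\infty]$, $D_\alpha$ is nondecreasing in $\alpha$, is additive over independent coordinates, and does not increase under post-processing. KL is jointly convex and jointly lower semicontinuous, and $2\,\TV^2\le\KL\le\chi^2$. For laws on infinite transcripts, KL and TV are the suprema of their values on finite horizons.

\paragraph{Discrete Laplace noise.}
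$\DLap(\gamma)$ gives each integer $z$ probability proportional to $e^{-\gamma|z|}$. It has mean $0$ and variance at most $2/\gamma^2$, and $\Pr[|z|\ge j]\le2e^{-\gamma j}$. A shift by $1$ changes each probability by a factor of at most $e^\gamma$.

\paragraph{Kolmogorov's strong law.}
Let $\zeta_j$ be independent with mean $0$, and let $0<\Theta_j\uparrow\infty$. If $\sum_j\mathrm{Var}(\zeta_j)/\Theta_j^2<\infty$, then $\Theta_J^{-1}\sum_{j\le J}\zeta_j\to0$ almost surely.

\paragraph{Mazur's lemma.}
If $g_k\to g$ weakly in a Banach space, then $g$ is a norm limit of finite convex combinations of the $g_k$.

\paragraph{Perfect set theorem \cite{Kec95}.}
Every uncountable analytic subset of $\{0,1\}^\N$, and in particular every uncountable Borel subset, contains a nonempty compact set without isolated points.

\paragraph{Angluin's condition \cite{Ang80}.}
A collection satisfies this condition if each $L_i$ has a finite subset $T_i$ such that no language $L$ in the collection satisfies $T_i\subseteq L\subsetneq L_i$.

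\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:table} (Thresholds for Other Notions of Privacy)}

Section~\ref{sec:lower} proves the lower bounds for all R\'enyi orders and for $(\eps,\delta_t)$-DP. It also covers $\eps$-zCDP, which implies $(2,2\eps)$-RDP. An $\eps$-DP sanitizer satisfies all of these guarantees, so Algorithm~\ref{alg:hist} gives the upper bound for them whenever $\sum_tt/f(t)=\infty$. Four statements remain. For the upper bounds among them, it suffices by Lemma~\ref{lem:analyst} to provide valid scores.

\paragraph{Upper bound for $1\le\alpha<2$.}
Let
\[
\varphi(z)=\frac{z^\alpha-1-\alpha(z-1)}{\alpha-1},\qquad h(z)=\varphi'(z)=\frac{\alpha(z^{\alpha-1}-1)}{\alpha-1},
\]
where for $\alpha=1$ we take $\varphi(z)=z\log z-z+1$ and $h(z)=\log z$. The function $\varphi$ is convex with $\varphi(1)=0$, so $\varphi(z)\le(z-1)h(z)$. Summing the Poisson series gives
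\begin{equation}\label{eq:poisson}
D_\alpha\big(\Poi(\mu)\,\|\,\Poi(\nu)\big)=\nu\,\varphi(\mu/\nu)\le|\mu-\nu|\cdot|h(\mu/\nu)| .
\end{equation}
Set
\[
\rho_j=\frac{N_j}{2^j}=2r_{j+1},\qquad q_j=\frac{\eps}{2h(1+\rho_j)},\qquad\lambda_j=\frac{q_j}{\rho_j}.
\]
The sanitizer publishes independent variables $Y_{j,u}\sim\Poi(\lambda_j+q_jc_j(u))$. In other words, real examples are published at rate $q_j$, and every string is published as a decoy at rate $\lambda_j$.

Changing one example of epoch $j$ changes two means by $q_j$ each. Each ratio of means lies in $[1/R,R]$, where $R=1+\rho_j$. On this interval $|h|\le h(R)$. By \eqref{eq:poisson}, the total divergence is at most $2q_jh(R)=\eps$.

The variables $Z_{j,u}=(Y_{j,u}-\lambda_j)/q_j$ satisfy the hypothesis of Lemma~\ref{lem:table} with $a_j=\lambda_j/q_j^2$ and $b_j=1/q_j$. Here $a_jN_j+b_j2^j=2^{j+1}/q_j$, so $\theta_j=\min\{1,2^{j-1}q_j\}$. We have $q_j\ge c\,\psi_\alpha(r_{j+1})$ for a constant $c=c(\alpha,\eps)>0$. By \eqref{eq:condense}, $\sum_j\theta_j=\infty$ whenever the series in the table diverges.

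\paragraph{Upper bound for $\sum_t\delta_t=\infty$.}
Independently in each round, publish $x_t$ with probability $\delta_t$. This is $(0,\delta_t)$-DP. By the second Borel--Cantelli lemma, infinitely many strings are published almost surely. Let $s_J(L)$ be $1$ if the $J$-th published string lies in $L$, and $0$ otherwise. The published strings are distinct elements of $K$, so these scores are valid. This argument needs no bound on the enumeration.

\paragraph{Upper bound for local privacy.}
The report of round $t$ is the indicator vector of $x_t$, with independent $\DLap(\eps/2)$ noise in every coordinate. This is locally $\eps$-DP. Let $Z_{j,u}$ be the sum of coordinate $u$ over the reports of epoch $j$. Lemma~\ref{lem:table} applies with $a_j=8\cdot2^j/\eps^2$ and $b_j=0$. Then $\theta_j=\min\{1,\eps^2/(16r_{j+1})\}$, and \eqref{eq:condense} gives $\sum_j\theta_j=\infty$ whenever $\sum_t1/f(t)=\infty$.

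\paragraph{Lower bound for local privacy.}
Assume $\sum_j1/r_j<\infty$. Then $r_j\to\infty$, so we can take $C$ and the regions $\Lambda_j$ from Step~1 of Section~\ref{sec:lower}. Independently for each $j\ge J$, let $A\cap\Lambda_j$ be a uniformly random half of $\Lambda_j$. The examples of epoch $j$ are drawn from this half without replacement. Let $Q$ be the law of the transcript when the examples are instead independent and uniform in their regions. In both cases $x_t=t$ for $t<2^J$.

Fix $t\in I_j$ with $j\ge J$, and write $W_u=W_t(\cdot\mid u)$ for $u\in\Lambda_j$. In the process defining $Q$, the $t$-th report has law $W_{\Lambda_j}$ and is independent of the earlier reports. In the real process, condition on $A$, the earlier examples, and the earlier reports. The $t$-th report then has law $W_U$, where $U$ is the unused part of $A\cap\Lambda_j$. By symmetry, $U$ is marginally a uniformly random subset of $\Lambda_j$ of size
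\[
|\Lambda_j|/2-(t-2^j)\ge|\Lambda_j|/4,
\]
where we used $m_j\ge4$. Lemmas~\ref{lem:subset} and~\ref{lem:collision} give $\E\,\KL(W_U\|W_{\Lambda_j})\le4e^\eps/(2^jm_j)$. By convexity, dropping the conditioning on the earlier examples does not increase this expected divergence. The chain rule and post-processing now give, on every finite horizon,
\[
\E\,\KL(P^A\|Q)\le4e^\eps\sum_{j\ge J}\frac1{m_j}.
\]
The right side tends to $0$ as $J\to\infty$ by \eqref{eq:tails}. A locally $\eps$-DP sanitizer is $\eps$-DP, so Step~3 of Section~\ref{sec:lower} applies unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:id} (Identification from the Same Release)}

Part (a) follows from the valid scores of Section~\ref{sec:upper} and the second claim of Lemma~\ref{lem:analyst}.

For part (b), let the examples be i.i.d.\ from a distribution $D$ with support $K$. Define $S_j=\{u\le j:Z_{j,u}\ge j\}$. Since $\sum_j2je^{-\eps j/2}<\infty$, almost surely $|\xi_{j,u}|<j$ for all large $j$ and all $u\le j$. Hence eventually $S_j\subseteq K$. For each $u\in K$, the law of large numbers gives $c_j(u)/2^j\to D(u)>0$, so eventually $u\in S_j$.

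It follows that the scores $s_j(L)=\mathbf 1[S_j\subseteq L]$ are valid, and Lemma~\ref{lem:analyst} gives generation. For identification, take the latest available $S_j$ and output the least $i\le j$ with $T_i\subseteq S_j\subseteq L_i$, or $1$ if there is none. For each fixed $i$, this test eventually agrees with the test $T_i\subseteq K\subseteq L_i$. By Angluin's condition, the latter holds exactly when $L_i=K$. So the output converges to the least index of $K$. \qed

\end{document}
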